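# Uniqueness of Belief Propagation on Signed Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe classified the signed graphs on which loopy belief propagation (LBP) has a unique fixed point for interactions of any strength. His theorem concerns binary variables and pairwise interactions. We remove both restrictions, and we also allow arbitrary positive weights on the factors, as in fractional and tree-reweighted belief propagation. Uniqueness for all compatibility functions of a given sign is shown to be equivalent to a family of counting inequalities on the signed double cover. For ordinary LBP we solve these inequalities and obtain an explicit list of graphs, recognizable in polynomial time. We also strengthen the converse: if an inequality fails, then *every* sufficiently strong choice of interactions has two global minimizers of the free energy for suitable external fields. The main tool is a splitting of the Fisher information into two parts, each of which contracts under marginalization of a log-supermodular distribution.

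## 1 Introduction

Loopy belief propagation approximates the marginals of a graphical model by a fixed point of a message passing rule. On a graph with cycles there may be several fixed points, and the output then depends on the initialization. Most conditions that exclude this require weak interactions [2, 3, 4].

Watanabe [1] found a condition of a different kind. For binary pairwise models he determined exactly when the pattern of attractive and repulsive edges forces uniqueness, however strong the interactions are. He remarked that the idea should extend to factor graphs with many states, but gave no criterion for them. To our knowledge none has appeared since.

There are two obstacles to such an extension. First, the proof in [1] checks the positivity of a graph zeta function with scalar edge weights, and with more states these weights become matrices. Secondly, every function of a binary variable is monotone, so the sign of an interaction determines the direction in which a perturbation is passed on. With three states this is no longer so.

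This paper gives the exact criterion for any finite ordered alphabets, factors of any order, and any positive factor weights. The answer is not a transcription of the binary one. For instance, the repulsive $K_4$ keeps the uniqueness property when one variable is given more states, and loses it when two are. Our proof does not use the classification in [1], which comes out as a special case.

Section 2 sets up the algorithm and the notion of sign. Section 3 reviews earlier conditions, states the main theorem and gives examples. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Loopy Belief Propagation, Bethe free energy and signs

Let $G$ be a finite connected factor graph with variables $V$ and factors $\mathcal F$, regarded as a bipartite graph. Each factor $\alpha$ involves at least two variables, and different factors may involve the same ones. Variable $i$ takes values in $X_i=\{1,\dots,q_i\}$ with $q_i\ge2$, and is *binary* if $q_i=2$. The model is

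$$p(x)\propto\prod_{\alpha\in\mathcal F}\psi_\alpha(x_\alpha)\prod_{i\in V}\psi_i(x_i),$$

with strictly positive compatibility functions.

Fix weights $c_\alpha>0$. Weighted belief propagation [5, 6] updates positive normalized messages by

$$\mu^{\rm new}_{\alpha\to i}(x_i)\propto\sum_{x_{\alpha\setminus i}}\psi_\alpha(x_\alpha)^{1/c_\alpha}\prod_{j\in\alpha\setminus i}\frac{b_j(x_j)}{\mu_{\alpha\to j}(x_j)},\qquad b_j\propto\psi_j\prod_{\beta\ni j}\mu_{\beta\to j}^{c_\beta}.\tag{1}$$

The factor beliefs are $b_\alpha\propto\psi_\alpha^{1/c_\alpha}\prod_{i\in\alpha}b_i/\mu_{\alpha\to i}$. Ordinary LBP is the case $c_\alpha\equiv1$.

### 2.1 The Bethe free energy

Let $L$ be the polytope of families $b=(b_v)_{v\in V\cup\mathcal F}$ of probability distributions in which $b_i$ is a marginal of $b_\alpha$ whenever $i\in\alpha$. Let $L^\circ$ be the set of its strictly positive points. Put $c_i=1-\sum_{\alpha\ni i}c_\alpha$ and write $H$ for entropy. The weighted Bethe free energy is

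$$F(b)=-\sum_{v\in V\cup\mathcal F}\big(\mathrm E_{b_v}[\log\psi_v]+c_vH(b_v)\big).$$

Taking beliefs is a bijection from the fixed points of (1) to the stationary points of $F$ in $L^\circ$ [5, 6, 7]. The Lagrange multipliers of the marginal constraints are $c_\alpha\log(b_i/\mu_{\alpha\to i})$.

Write a tangent vector at $b\in L^\circ$ as $(f_vb_v)_v$. Then $\mathrm E_{b_v}f_v=0$ and $f_i=\mathrm E_{b_\alpha}[f_\alpha\mid x_i]$ for $i\in\alpha$. The Hessian is a combination of Fisher informations:

$$\nabla^2F(f,f)=\sum_vc_v\|f_v\|^2,\qquad\|f_v\|^2=\mathrm E_{b_v}[f_v^2].\tag{2}$$

Following Welling and Teh [8], we eliminate the factor beliefs. Let $m(b)=(b_i)_{i\in V}$, which ranges over a product of simplices $\Delta$, and define the *reduced free energy*

$$\Phi(m)=\min\{F(b):b\in L,\ m(b)=m\}.$$

By compactness, $\Phi$ is lower semicontinuous. The minimization is strictly convex and separates over the factors. For $m$ in the interior $\Delta^\circ$, the minimizer is positive, depends smoothly on $m$, and has the form

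$$b_\alpha(x_\alpha)=\psi_\alpha(x_\alpha)^{1/c_\alpha}\prod_{i\in\alpha}u_{\alpha i}(x_i).\tag{3}$$

Hence the fixed points also correspond bijectively to the stationary points of $\Phi$ in $\Delta^\circ$. Moreover, $\nabla^2\Phi(m)$ is a Schur complement of $\nabla^2F$ at the minimizer.

### 2.2 Signs and the double cover

A *signed factor graph* $(G,s)$ has a sign $s_{\alpha i}\in\{\pm1\}$ on each edge of $G$. Let $\partial_i$ denote the forward difference in $x_i$. We say that $\psi_\alpha$ *has sign $s$* if

$$s_{\alpha i}s_{\alpha j}\,\partial_i\partial_j\log\psi_\alpha\ge0\quad\text{for all distinct }i,j\in\alpha.\tag{4}$$

It has *strength at least $J$* if the left side is everywhere at least $J$. The fields $\psi_i$ are unrestricted. For an Ising factor with coupling $J_{ij}$, condition (4) says that $s_{\alpha i}s_{\alpha j}J_{ij}\ge0$, so $s_{\alpha i}s_{\alpha j}$ is the edge sign of [1].

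Order the configurations of $\alpha$ by setting $x\preceq_\alpha y$ when $s_{\alpha i}x_i\le s_{\alpha i}y_i$ for all $i\in\alpha$. By telescoping, (4) says that $\ell=\log\psi_\alpha$ is *supermodular* for this order:

$$\ell(x\vee y)+\ell(x\wedge y)\ge\ell(x)+\ell(y).$$

We call $\ell$ *strictly supermodular* if the inequality is strict for all incomparable $x,y$.

The *double cover* $\tilde G$ has two lifts $v^+,v^-$ of each vertex $v$ of $G$. For $i\in\alpha$ and $\tau=\pm1$, it joins $\alpha^\tau$ to $i^{s_{\alpha i}\tau}$. This construction is standard for signed graphs [9], and Ruozzi and Jebara [10] used it for inference in binary pairwise models. A *gauge transformation* at a vertex reverses the signs of the non-loop edges there. In $\tilde G$ it only exchanges the names of the two lifts.

A cycle is *positive* if the product of its signs is $+1$, and *negative* otherwise. A signed graph is *balanced* if gauge transformations can make all its edges positive.

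## 3 Signed factor graphs with unique solution

### 3.1 Existing conditions on uniqueness

The result we improve is the following.

**Theorem 1** (Watanabe [1]). *For binary pairwise models on a connected signed graph, LBP has a unique fixed point for all interactions of the given signs and all fields exactly when the graph reduces to one of these: a point; a positive loop; three parallel edges not all of one sign; a gauge equivalent of the all-negative $K_4$; a reduced subgraph of a cycle whose edges are doubled into $(+,-)$ pairs. The reductions erase vertices of degree two, delete negative loops and contract bridges.*

For general factor graphs and weights, the exact result available concerns convexity on all of $L$, and it ignores signs. Write $t_+=\max(t,0)$.

**Theorem 2** (Loh and Wibisono [11]). *The function $F$ is convex on $L$ if and only if*

$$\sum_\alpha c_\alpha\,(|\alpha\cap U|-1)_+\le|U|\quad\text{for all }U\subseteq V,\tag{5}$$

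*and it is then strictly convex.*

For LBP, (5) allows at most one cycle. The spectral conditions of Mooij and Kappen [3] and of Watanabe and Fukumizu [4] apply to any factor graph, but they bound the strengths. So do the sufficient conditions of Leisenberger, Knoll and Pernkopf [12] for convexity of $\Phi$ in binary pairwise models. Watanabe's recent work [13] classifies graphs by how the fixed points move with the field, again for binary pairwise models.

### 3.2 Statement of the main theorem

**Definition 1.** A set $S$ of lifted variables is *admissible* if it contains at most one lift of each binary variable. For a lifted factor $\tilde\alpha$, let $n_S(\tilde\alpha)$ be the number of its neighbors in $S$.

The next two definitions are needed only for the explicit list. A *marked graph* is a connected multigraph, possibly with loops. Each vertex is *thin* or *thick*, and each edge is labeled $+$, $-$ or $*$. The label $*$ stands for "either sign".

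**Definition 2.** A *cluster* is a connected component of the graph left when the binary variables are deleted from $G$. To form a *skeleton* of $(G,s)$, choose a spanning tree in each cluster, make its edges positive by gauge transformations, and contract it to a vertex. Mark the result as follows.

- Binary variables are thin.
- A cluster that was a tree becomes thick.
- A cluster that contained a cycle becomes thin, and all edges at it, including its loops, are relabeled $*$.

**Definition 3.** A *reduction* of a marked graph is one of the following operations.

- **(r1)** Delete a vertex of degree one together with its edge.
- **(r2)** Erase a loopless vertex of degree two and merge its edges into one edge, possibly a loop. The new label is the product of the old ones, or $*$ if either was $*$.
- **(r3)** Delete a loop labeled $-$. If its vertex is thick, make the vertex thin and relabel all remaining edges at it $*$.

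A *complete reduction* is obtained by applying reductions until none applies. Each step removes one edge, so this takes polynomial time.

A *necklace* is obtained from an arbitrarily labeled cycle of length $n\ge2$ by replacing some edges with two parallel edges labeled $+$ and $-$.

**Theorem 3.** *Fix a signed factor graph $(G,s)$, alphabet sizes $q_i\ge2$ and weights $c_\alpha>0$. The following are equivalent.*

1. *The update (1) has exactly one fixed point for all compatibility functions with sign $s$.*
2. *For all compatibility functions with sign $s$, the Hessian of $\Phi$ is positive definite throughout $\Delta^\circ$.*
3. *Every admissible set $S$ satisfies*
$$\sum_{\tilde\alpha}c_\alpha\,\big(n_S(\tilde\alpha)-1\big)_+\le|S|,\tag{6}$$
*where the sum runs over both lifts $\tilde\alpha$ of each factor $\alpha$.*

*For ordinary LBP they are also equivalent to:*

4. *Some (equivalently, every) complete reduction of a skeleton is* (i) *one vertex with at most one loop,* (ii) *$K_4$ with no label $*$ and all triangles negative, or* (iii) *a necklace whose vertices of degree four are all thin.*

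*If condition 3 fails, there is a finite $J_0=J_0(G,s,q,c)$ with the following property. For **every** choice of factors $\psi_\alpha$ with sign $s$ and strength at least $J_0$, there are fields $\psi_i$ for which two distinct fixed points both minimize $F$ globally.*

The last assertion strengthens [1] even for binary pairwise LBP, where non-uniqueness was obtained for specially constructed interactions. It also shows that condition 1 is unchanged if strict inequalities are required in (4).

### 3.3 Examples

**(Ex.1) Binary pairwise models.** An admissible set is a set of variables with a sign attached to each. Thus (6) says that $\sum_{e\in E'}c_e\le|V'|$ for every balanced subgraph $(V',E')$ of the interaction graph. For LBP, erasing the factors by (r2) leaves the interaction graph with all vertices thin, and condition 4 gives the list of Theorem 1.

**(Ex.2) No binary variables.** The set $S$ of all lifts of $U\subseteq V$ is admissible, and for it (6) reduces to (5). Conversely, (5) implies uniqueness by Theorem 2. So when all $q_i\ge3$, signs alone guarantee nothing beyond convexity of $F$. For LBP, the graph must then have at most one cycle.

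**(Ex.3) Mixed alphabets.** Consider LBP on $K_4$ with repulsive pairwise factors. If one variable has any number of states and the rest are binary, the skeleton reduces to type (ii), and the fixed point is always unique. If exactly two variables are non-binary, they lie in one cluster. The skeleton then reduces to a necklace with a thick vertex of degree four, and uniqueness fails.

**(Ex.4) Higher-order factors.** Arrange $2k\ge4$ factors of order three in a ring, with consecutive factors sharing alternately one and two binary variables. Choose signs so that the 4-cycle through each shared pair is negative. The skeleton reduces to a necklace with all degrees three. So LBP always has a unique fixed point, although there are $k+1$ independent cycles.

In contrast, take two factors on the same four binary variables. The skeleton reduces to two thick vertices joined by four edges, so no choice of signs guarantees uniqueness. With edge signs $(+,+,-,-)$, this graph does belong to the list of Theorem 1.

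**(Ex.5) Weights.** Take the binary repulsive $K_n$, with $n\ge4$ even and a common weight $c$. Its balanced subgraphs are its bipartite subgraphs. Hence uniqueness holds at all strengths exactly when $c\le4/n$. Theorem 2 covers only $c\le2/(n-1)$, asymptotically half of this range.

**(Ex.6) Complexity for general weights.** Given a graph and an integer $k\ge1$, make its vertices binary variables and its edges repulsive with weight $1/k$. Join a new binary variable to each old one by a $(+,-)$ pair of edges of weight 1. A balanced subgraph uses at most one edge of each pair, and every bipartite subgraph of the old graph extends to a balanced one using an edge of every pair. By Ex.1, condition 3 holds exactly when every cut of the old graph has at most $k$ edges. A violating set $S$ certifies failure, so deciding condition 1 for general rational weights is coNP-complete.

## 4 Proofs: conditions in terms of the double cover

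For an admissible set $S$, let $\kappa(S)$ be the right side of (6) minus the left side. Let $k_i$ be the number of lifts of $i$ in $S$, and let $k_\alpha$ be the number of lifts of $\alpha$ with a neighbor in $S$. Since $n_S(\alpha^+)+n_S(\alpha^-)=\sum_{i\in\alpha}k_i$, we have

$$\kappa(S)=\sum_{v\in V\cup\mathcal F}c_vk_v.\tag{7}$$

### 4.1 Graph theoretic results

A *pseudoforest* is a graph with at most one cycle in each component. Equivalently, no subgraph has more edges than vertices. By Hall's theorem, this holds exactly when the edges can be assigned injectively to endpoints. Contracting a non-loop edge does not affect the property.

An *unfolding* of a marked graph is constructed in three steps.

1. Delete any set of edges.
2. Sign the remaining half-edges. The two halves of an edge labeled $+$ or $-$ must multiply to its label, and all half-edges at a thin vertex must agree.
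3. Split each vertex at which both signs occur into two vertices, one for each sign.

A marked graph is *sparse* if all its unfoldings are pseudoforests. If it is not sparse, it has a *witness*: an unfolding that, apart from isolated vertices, has minimum degree at least two and more edges than vertices.

**Lemma 1.** *A marked graph is sparse if and only if any given reduction of it is sparse.*

*Proof.* A witness cannot use the edge removed in (r1). At the vertex erased in (r2), it uses either no edge, or both edges with the same sign there. This is the same as omitting or using the merged edge.

A negative loop at a thin vertex occurs in no unfolding. A negative loop at a thick vertex $v$ can be added to any unfolding, where it joins the two copies of $v$. Contracting it gives an unfolding of the reduced graph. Every unfolding of the reduced graph arises in this way, because the half-edges at the thick vertex $v$ can be signed to match the old labels. ∎

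**Lemma 2.** *Let $c_\alpha\equiv1$, and fix a skeleton and a complete reduction $\Gamma$ of it. The following are equivalent.*

- (a) *$\kappa(S)\ge0$ for every admissible $S$.*
- (b) *The skeleton is sparse.*
- (c) *$\Gamma$ is of type (i), (ii) or (iii) in Theorem 3.*

*Proof of (a) ⇔ (b).* Given a sign $\sigma_i$ for each binary variable, let $\tilde G_\sigma$ be $\tilde G$ with the lifts $i^{-\sigma_i}$ deleted. A set of lifted variables is admissible exactly when it lies in some $\tilde G_\sigma$.

Consider the graph formed by $S$, the edges at $S$ and their endpoints. Its number of vertices minus its number of edges is $\kappa(S)$. No subgraph of $\tilde G$ whose set of lifted variables is $S$ has a smaller difference. Hence (a) says that every $\tilde G_\sigma$ is a pseudoforest.

Suppose a cluster has two independent cycles. Its preimage in $\tilde G$ then has more edges than vertices, and the skeleton has two loops labeled $*$ at one thin vertex. Both (a) and (b) fail. We may therefore assume that each cluster has at most one cycle.

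Every non-loop edge of the skeleton joins a cluster to a binary variable. So each $\sigma$ determines an unfolding $U_\sigma$ that keeps all edges, and every unfolding is contained in some $U_\sigma$. We compare $U_\sigma$ with $\tilde G_\sigma$.

- A tree cluster lifts to two trees. Contracting them gives the copies of the thick vertex in $U_\sigma$, up to isolated vertices.
- A cluster with one cycle lifts to a pseudoforest with equally many edges and vertices. In an injective assignment of edges to endpoints, its own edges occupy all its vertices. The same holds for the vertex with one loop that replaces it in $U_\sigma$.

Thus $\tilde G_\sigma$ is a pseudoforest if and only if $U_\sigma$ is. ∎

*Proof of (c) ⇒ (b).* By Lemma 1 it suffices to show that $\Gamma$ has no witness. A witness cannot split a thin vertex or a vertex of degree at most three. It would therefore be a subgraph of $\Gamma$ in which every cycle free of $*$ is positive. In type (i) there is at most one edge. In type (ii) such a subgraph is triangle-free, and in type (iii) it uses at most one edge of each $(+,-)$ pair. In every case it has at most one cycle. ∎

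*Proof of (b) ⇒ (c).* By Lemma 1, $\Gamma$ is sparse. Suppose it is not of type (i). It then has minimum degree at least three and no negative loop. Replace each $*$ by a sign, choosing $+$ on loops and arbitrarily elsewhere. Every balanced subgraph is an unfolding, and hence a pseudoforest.

**Claim.** *There is a positive cycle, and every positive cycle passes through all vertices.*

*Proof of Claim.* Among the three cycles of a theta graph, at least one is positive. So the blocks of a subgraph without positive cycles are single edges and negative cycles, and there are no loops. If such a subgraph is connected and has at least two vertices, it has two non-cut vertices, and these have degree at most two in it. Consequently $\Gamma$ has a positive cycle.

Let $C$ be any positive cycle, and suppose that $W$ is a component of $\Gamma-V(C)$. Then $W$ has no positive cycle, since joining one to $C$ by a path would give a balanced subgraph that is not a pseudoforest.

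Gauge $C$ and a spanning tree of $W$ to be positive. Two edges of equal sign from $W$ to $C$ would again give such a subgraph. So at most two edges join $W$ to $C$.

The degree bound now forces $W$ to have at least two vertices. It also forces two non-cut vertices $u,v$ of $W$ to have degree two in $W$ and to send one edge each to $C$. The block containing $u$ is then a negative cycle, so $W$ contains $u$–$v$ paths of both signs. One of them, together with $C$ and the two joining edges, forms a balanced subgraph that is not a pseudoforest. This contradiction proves the claim.

Let $n$ be the number of vertices. The case $n=1$ would give two positive loops. So $n\ge2$, and by the Claim there are no loops. If $n=2$, no replacement of the labels $*$ may give three edges of equal sign. The labels are therefore $(+,-,\text{any})$ or $(+,+,-,-)$, and $\Gamma$ is a necklace.

Let $n\ge3$. By the Claim, parallel edges have opposite signs. Gauge a positive spanning cycle $C$ so that all its edges are positive. Every other edge is then a negative chord. There are at least two chords, since every vertex meets one. Any cycle made of two chords and edges of $C$ is positive, and hence spanning.

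- Suppose two chords cross. Their ends cut $C$ into four arcs. Each of the two cycles formed by both chords and two opposite arcs misses the interiors of the other two arcs. Hence $n=4$ and $\Gamma$ contains $K_4$. All triangles are negative by the Claim. A further edge would be parallel to an existing one and of opposite sign, creating a positive triangle. Thus $\Gamma=K_4$.
- Suppose no chords cross. Given a chord $e$, some other chord has both ends on one of the two closed arcs cut out by $e$. The cycle through both chords misses the interior of the other arc, so that arc is a single edge. Each chord is therefore parallel to an edge of $C$, and no two chords are parallel. Thus $\Gamma$ is a necklace.

The Claim holds for every replacement of the labels $*$. So $*$ cannot occur in the $K_4$, nor in a parallel pair when $n\ge3$.

Finally, suppose the necklace has a thick vertex $v$ of degree four. Keep a spanning path of $\Gamma-v$ and sign its vertices consistently with its labels. Keep all four edges at $v$, signing their halves at $v$ as the labels require. This unfolding has $n+1$ vertices and $n+2$ edges, contradicting sparseness. ∎

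### 4.2 Analytic results

The next lemma carries the Hessian (2) to the double cover. It uses two classical facts.

- *FKG inequality* [14]. Under a positive log-supermodular distribution on a product of finite chains, any two nondecreasing functions have nonnegative covariance.
- *Moreau's decomposition* [15]. Let $\mathcal C$ be a closed convex cone in a Euclidean space, with dual cone $\mathcal C^*=\{g:\langle g,u\rangle\ge0\ \text{for all }u\in\mathcal C\}$. Then $d(f,\mathcal C)^2+d(f,-\mathcal C^*)^2=\|f\|^2$, where $d$ denotes distance.

**Lemma 3.** *Let $b\in L^\circ$, suppose that each $b_\alpha$ has sign $s$, and let $f$ be a tangent vector at $b$. There is a function $a\ge0$ on the vertices of $\tilde G$ such that:*

- (a) *$a(v^+)+a(v^-)=\|f_v\|^2$ for every $v\in V\cup\mathcal F$.*
- (b) *$a(i^+)\,a(i^-)=0$ for every binary variable $i$.*
- (c) *$a(\tilde\imath)\le a(\tilde\alpha)$ for every neighbor $\tilde\imath$ of a lifted factor $\tilde\alpha$. If $a(\tilde\alpha)>0$, equality holds for at most one neighbor.*

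*Proof.* Let $\mathcal H_v$ be the space of mean-zero functions in $L^2(b_v)$. Let $\mathcal K_v\subset\mathcal H_v$ be the cone of nondecreasing functions, for the usual order if $v$ is a variable and for $\preceq_v$ if $v$ is a factor. Take dual cones within $\mathcal H_v$, and define

$$a(v^\tau)=\tfrac12\,d(f_v,-\tau\mathcal K_v)^2+\tfrac12\,d(f_v,-\tau\mathcal K_v^*)^2.\tag{8}$$

Averaging Moreau's identities for $\mathcal K_v$ and $-\mathcal K_v$ gives (a).

For a binary variable, $\mathcal H_i$ is a line and $\mathcal K_i=\mathcal K_i^*$ is a half-line. So $f_i$ lies in $\mathcal K_i$ or in $-\mathcal K_i$, which gives (b).

For (c), let $i\in\alpha$ and regard $\mathcal H_i$ as a subspace of $\mathcal H_\alpha$. The orthogonal projection onto it is $P_i=\mathrm E_{b_\alpha}[\,\cdot\mid x_i]$, and $P_if_\alpha=f_i$. We claim that

$$P_i\mathcal K_\alpha\subseteq s_{\alpha i}\mathcal K_i,\qquad P_i\mathcal K_\alpha^*\subseteq s_{\alpha i}\mathcal K_i^*.\tag{9}$$

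For the first inclusion, take $g\in\mathcal K_\alpha$ and condition $b_\alpha$ on $x_i\in\{z,z+1\}$. The FKG inequality for $g$ and $s_{\alpha i}x_i$ gives $s_{\alpha i}\big(P_ig(z+1)-P_ig(z)\big)\ge0$. For the second, take $g\in\mathcal K_\alpha^*$ and $u\in s_{\alpha i}\mathcal K_i$. Then $u\in\mathcal K_\alpha$, so $\langle P_ig,u\rangle=\langle g,u\rangle\ge0$.

Now let $\mathcal C$ be either of the two cones in the definition of $a(\alpha^\tau)$, and let $\mathcal C_i$ be the corresponding cone for $a(i^{s_{\alpha i}\tau})$. Let $g$ be the point of $\mathcal C$ nearest to $f_\alpha$, and put $r=f_\alpha-g$. By (9), $P_ig\in\mathcal C_i$. Therefore

$$d(f_i,\mathcal C_i)\le\|P_ir\|\le\|r\|=d(f_\alpha,\mathcal C),$$

which proves the inequality in (c).

If equality holds for two neighbors, lying over $i\ne j$, then for both cones $r\in\mathcal H_i\cap\mathcal H_j$. This intersection is $\{0\}$ because $b_\alpha$ has full support. Hence $a(\alpha^\tau)=0$. ∎

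We also need two facts about global minimizers. For ordinary LBP the first is in [7].

**Lemma 4.**

- (a) *Every global minimizer of $F$ on $L$ lies in $L^\circ$, and so gives a fixed point.*
- (b) *If $\Phi$ is not convex on $\Delta$, then after a change of the fields $\psi_i$ alone, $F$ has two distinct global minimizers.*

*Proof.* (a) For $b,u\in L$, as $t\downarrow0$,

$$F((1-t)b+tu)-F(b)=\gamma\,t\log t+O(t),\qquad\gamma=\sum_vc_v\,u_v(\{b_v=0\}).$$

So $b$ is not a minimizer if some $u$ gives $\gamma>0$. If $b_i(z)=0$ for some $i$ and $z$, obtain $u$ from $b$ by overwriting $x_i$ with $z$ in $b_i$ and in every $b_\alpha$ with $\alpha\ni i$. Then $\gamma=c_i+\sum_{\alpha\ni i}c_\alpha=1$. If all $b_i$ are positive but some $b_\alpha$ is not, the uniform family $u$ gives $\gamma>0$.

(b) The convex hull of $\{(m(b),F(b)):b\in L\}$ is compact. Its lower boundary is the graph of a finite convex function $\hat\Phi\le\Phi$ on $\Delta$. As $\Phi$ is not convex, $\hat\Phi(m)<\Phi(m)$ for some $m$. By convexity of $\hat\Phi$ and lower semicontinuity of $\Phi$, this persists when $m$ moves slightly toward an interior point. So assume $m\in\Delta^\circ$, and let $h$ be a subgradient of $\hat\Phi$ at $m$.

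Write $(m,\hat\Phi(m))$ as a convex combination, with positive coefficients, of points $(m(b^k),F(b^k))$. Each of them lies on the supporting hyperplane. Hence each $b^k$ minimizes $F(b)-\langle h,m(b)\rangle$, which is the free energy for the fields $\psi_ie^{h_i}$. The $m(b^k)$ are not all equal, since $\hat\Phi(m)<\Phi(m)$. ∎

### 4.3 Proof of Theorem 3

Lemma 2 gives 3 ⇔ 4 for ordinary LBP. The remaining arguments hold for all weights.

*Proof of 3 ⇒ 2.* Fix $m\in\Delta^\circ$ and let $b$ be the minimizer defining $\Phi(m)$. By (3), each $b_\alpha$ has sign $s$. It suffices to show that $\nabla^2F$ is positive definite at $b$.

Given a tangent vector $f$, take $a$ from Lemma 3. For $t\ge0$, let $S_t$ be the set of lifted variables on which $a>t$. It is admissible by Lemma 3(b). Let $M(\tilde\alpha)$ be the largest value of $a$ on the neighbors of $\tilde\alpha$. Integrating (7) gives

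$$\int_0^\infty\kappa(S_t)\,dt=\sum_{\tilde\imath}c_i\,a(\tilde\imath)+\sum_{\tilde\alpha}c_\alpha M(\tilde\alpha).$$

Together with (2) and Lemma 3(a), this yields

$$\nabla^2F(f,f)=\sum_{\tilde\alpha}c_\alpha\big(a(\tilde\alpha)-M(\tilde\alpha)\big)+\int_0^\infty\kappa(S_t)\,dt.\tag{10}$$

The summands are nonnegative by Lemma 3(c), and the integrand is nonnegative by condition 3.

Suppose that (10) vanishes. Then $a(\tilde\alpha)=M(\tilde\alpha)$ for every $\tilde\alpha$. Let $A$ be the maximum of $a$ over the lifted variables, and suppose $A>0$. For all $t$ slightly below $A$, the set $S_t$ consists of the lifted variables attaining $A$. By the equality case of Lemma 3(c), no lifted factor has two neighbors in this set. So $\kappa(S_t)=|S_t|>0$ on an interval, a contradiction. Hence $A=0$, the function $a$ vanishes everywhere, and $f=0$. ∎

*Proof of 2 ⇒ 1.* A strictly convex function on $\Delta^\circ$ has at most one stationary point. A fixed point exists by Lemma 4(a). ∎

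*Proof of the last assertion, and hence of 1 ⇒ 3.* Let $S$ be admissible with $\kappa(S)<0$. As Loh and Wibisono did for Theorem 2, we test the entropy on a slice of $L$. Here the slice must also respect the signs, and the loss of convexity must survive the minimization that defines $\Phi$.

*Step 1: a segment on which $F$ is strictly concave.* For each $i$, choose a nondecreasing map $\phi_i:\{-1,0,1\}\to X_i$ such that, for $\tau=\pm1$,

$$\phi_i(\tau)\ne\phi_i(0)\iff i^\tau\in S.$$

This is possible because three values are needed only when both lifts of $i$ lie in $S$.

For $0\le\varepsilon\le1/4$, let $T$ take the values $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. Let $b_i^\varepsilon$ be the law of $\phi_i(T)$, and let $b_\alpha^\varepsilon$ be the law of $(\phi_i(s_{\alpha i}T))_{i\in\alpha}$. Since $T$ is symmetric, $b^\varepsilon\in L$. This family is affine in $\varepsilon$, and the support of $b_\alpha^\varepsilon$ is a chain for $\preceq_\alpha$.

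Each $b_v^\varepsilon$ has $k_v$ atoms of mass $\varepsilon$ and one of mass $1-k_v\varepsilon$. By (7), the function $N(\varepsilon)=-\sum_vc_vH(b_v^\varepsilon)$ satisfies

$$N''(\varepsilon)=\frac{\kappa(S)}{\varepsilon}+\sum_v\frac{c_vk_v^2}{1-k_v\varepsilon},$$

which is negative for small $\varepsilon>0$. Fix $\varepsilon\in(0,1/8]$ with $\delta:=N(\varepsilon)-\frac12N(0)-\frac12N(2\varepsilon)>0$. The energy part of $F$ is affine. So, for all compatibility functions,

$$F(b^\varepsilon)=\tfrac12F(b^0)+\tfrac12F(b^{2\varepsilon})+\delta.\tag{11}$$

*Step 2: $b_\alpha^\varepsilon$ is the optimal coupling.* Let $\Pi_\alpha$ be the compact set of distributions of $x_\alpha$ with marginals $b_i^\varepsilon$, $i\in\alpha$. For any strictly supermodular $\ell$, the unique maximizer of $\mathrm E_\pi\ell$ over $\Pi_\alpha$ is $b_\alpha^\varepsilon$. This is the classical rearrangement principle [16], and we recall the argument.

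If $\pi$ charges two incomparable points, moving a little mass from them to their meet and join preserves the marginals and increases $\mathrm E_\pi\ell$. So a maximizer is supported on a chain. On a chain the events $\{s_{\alpha i}x_i\ge s_{\alpha i}z_i\}$ are nested, and therefore

$$\pi(x\succeq_\alpha z)=\min_{i\in\alpha}\pi(s_{\alpha i}x_i\ge s_{\alpha i}z_i)\quad\text{for all }z.$$

These numbers depend only on the marginals, and they determine $\pi$. Hence $\pi=b_\alpha^\varepsilon$.

*Step 3: strong interactions.* The function $\ell_\alpha(x)=\sum_{\{i,j\}\subseteq\alpha}s_{\alpha i}s_{\alpha j}x_ix_j$, summed over pairs of distinct variables, is strictly supermodular. By Step 2, the gap

$$R_\alpha(\pi)=\mathrm E_{b_\alpha^\varepsilon}\ell_\alpha-\mathrm E_\pi\ell_\alpha$$

is positive on $\Pi_\alpha\setminus\{b_\alpha^\varepsilon\}$.

Suppose every $\psi_\alpha$ has strength at least $J>0$. Then $\log\psi_\alpha-J\ell_\alpha$ is supermodular, so $\log\psi_\alpha-\frac J2\ell_\alpha$ is strictly supermodular. Step 2 gives

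$$\mathrm E_{b_\alpha^\varepsilon}\log\psi_\alpha-\mathrm E_\pi\log\psi_\alpha\ge\tfrac J2R_\alpha(\pi).$$

Consequently,

$$\Phi(m(b^\varepsilon))-F(b^\varepsilon)\ge\sum_\alpha\min_{\pi\in\Pi_\alpha}\Big\{\tfrac J2R_\alpha(\pi)-c_\alpha\big(H(\pi)-H(b_\alpha^\varepsilon)\big)\Big\}.\tag{12}$$

The right side involves the compatibility functions only through $J$. Each minimum is at most zero and $H$ is bounded, so its minimizers satisfy $R_\alpha(\pi)=O(1/J)$. By compactness they converge to $b_\alpha^\varepsilon$. By continuity of $H$, the right side of (12) therefore tends to zero as $J\to\infty$.

Choose $J_0$ so that it exceeds $-\delta$ at $J=J_0$. For all factors of strength at least $J_0$, (11) and (12) give

$$\Phi(m(b^\varepsilon))>\tfrac12F(b^0)+\tfrac12F(b^{2\varepsilon})\ge\tfrac12\Phi(m(b^0))+\tfrac12\Phi(m(b^{2\varepsilon})).$$

So $\Phi$ is not convex. Lemma 4 supplies fields with two distinct global minimizers, and both are fixed points. ∎

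## 5 Concluding remarks

Theorem 3 determines when signs alone force a unique fixed point, for all finite ordered alphabets, factor orders and positive weights. The alphabets enter through a single distinction. A perturbation of a binary variable occupies one sheet of the double cover, while a perturbation of any larger variable can occupy both.

The theorem concerns fixed points, and does not assert that the iteration (1) converges. The experiments in [1] already show non-convergence on a necklace. Condition 2 does identify the fixed point as the solution of a strictly convex minimization problem, even when $F$ is not convex.

Two questions remain. We have not treated factors that admit no sign in the sense of (4), and for them the first inclusion in (9) can fail. Also, the threshold $J_0$ comes from compactness, and we have not determined its best value.
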